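# Towards Optimal Offline Learning of Markovian Bandits with Pessimistic Indices

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider offline learning in the discounted *Markovian (Gittins) bandit*. There are $A$ arms, each an unknown Markov reward process with at most $S$ states, and the effective horizon is $H=1/(1-\gamma)$. Viewed as an MDP the system has up to $S^A$ states, so tabular guarantees are exponentially large. We run Bernstein-pessimistic value iteration on each arm separately, in polynomial time, and show that the resulting index policy has leading suboptimality

$$
\widetilde O\Big(\mathbb E_{\pi^\star}\sum_{t\ge0}\gamma^t\,\frac{\varsigma_t}{\sqrt{n_{x_t}}}\Big).\tag{1}
$$

Here $x_t$ is the state of the arm played at time $t$, $n_x$ counts the samples at $x$, and $\varsigma_t$ is an explicit local standard deviation. We also determine the minimax sample complexity up to a logarithmic factor. It is $SAH^3/\epsilon^2$ with a generative model and $SAH^3C^\star/\epsilon^2$ under single-policy concentrability, with no burn-in cost and no structural condition on the arms. The main new tool is a composition theorem, which turns separate pessimistic guarantees for the arms into a guarantee for the joint policy.

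## 1 Introduction

In a *Markovian bandit*, a controller plays one of several Markov chains at each step, collects a reward, and leaves the other chains frozen. The model is a basic one in scheduling, search and project selection (Scully and Terenin, 2025). When the chains are known, Gittins (1979) showed that it is optimal to compute an index for each arm in isolation and play the largest.

In applications the chains are estimated from logs, which may say little about many states. For ordinary MDPs, *pessimism* handles such data. Yin and Wang (2021) showed that subtracting an empirical standard deviation in every Bellman backup gives an *intrinsic bound*: the loss is the sum of local standard errors along the path of an optimal policy. Its leading term has no explicit dependence on the number of states, which suggests that it could survive in an exponentially large system. Can a learner obtain such a bound while treating one arm at a time? How many samples does it take to learn a Gittins policy?

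Two obstacles stand in the way. A variance penalty for the joint MDP depends on the states of all arms, and so destroys the index structure. A variance penalty for a single arm gives a value that need not be convex in the charge for playing, and the formula of Whittle (1980) for combining arms relies on that convexity.

### 1.1 Our contribution

We analyze *Pessimistic Gittins Iteration* (PGI, Algorithm 1) and prove the intrinsic bound (1), together with a bound that needs no burn-in (Theorem 4.1).

- **With a generative model**, $\widetilde O(SAH^3/\epsilon^2)$ samples give a policy that is $\epsilon$-optimal from all joint states at once, for every $\epsilon\in(0,H]$.
- **With offline data**, $\widetilde O(SAH^3C^\star/\epsilon^2)$ samples suffice. The coefficient $C^\star$ measures coverage of the individual arm states that the optimal policy plays.
- **Both rates are optimal** up to a logarithmic factor (Theorem 4.2).

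We also give a guarantee with no coverage assumption (Theorem 5.1). All the upper bounds rest on Theorem 6.1, which removes the need for convexity.

### 1.2 Related work

For tabular MDPs, the generative-model complexity was determined by Azar et al. (2013), Agarwal et al. (2020) and Li et al. (2020). Pessimistic offline learning was developed by Jin et al. (2021), Rashidinejad et al. (2021) and Yin and Wang (2021), and Li et al. (2024) removed its burn-in. Applied to the joint state space, these results are exponential in $A$. Lu et al. (2024) study factorized MDPs under a generative model, with planning on the joint space. Wu et al. (2026) study weakly coupled MDPs.

The closest work is Gast et al. (2022), who study our model online. Converted to sample complexity, their frequentist regret bounds have leading term $\widetilde O(S^2AH^4/\epsilon^2)$ in exponential time and $\widetilde O(S^2AH^6/\epsilon^2)$ in polynomial time. The simulation lemma gives the first of these rates for the plug-in Gittins policy under uniform sampling. We improve it by a factor $SH$. We know of no published tight rate for this model with a generative model or under partial coverage. Gast et al. also show that optimism in each arm need not give optimism for the joint problem, so the composition of confidence bounds needs proof.

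Our index is a data-driven relative of the robust Gittins indices of Kim and Lim (2016) and Caro and Das Gupta (2022). Bernstein shifts of distribution functions, which resemble our fictitious arms, appear in Guo et al. (2019) for auctions and Liu et al. (2025) for Pandora's box.

From Yin and Wang (2021) we take the variance penalty, the self-bounding argument, the use of a fictitious pessimistic model, and the tilt of a transition by a centered value function. We also use the leave-one-out argument of Agarwal et al. (2020) and Li et al. (2024), monotone Bernstein backups in the spirit of Zhang et al. (2021), the prevailing charges of Weber (1992), and the link between $\chi^2$ balls and variance (Namkoong and Duchi, 2017).

## 2 Preliminaries

**Markovian bandits.** Arm $i\in[A]$ has a state space $\mathcal S_i$ of size at most $S$, and $\mathcal X$ is the disjoint union of these spaces. Playing an arm in state $x$ produces a reward $R\in[0,1]$ with mean $r(x)$ and a next state $X'\sim P_x$ of that arm. We write $\mathbb E_x$ and $\sigma_x$ for the mean and standard deviation over this draw, with $P_xf=\mathbb E_xf(X')$ and $\sigma_x(f)=\sigma_x(f(X'))$.

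At time $t$ the joint state is $\mathbf s_t=(s_t^1,\dots,s_t^A)$, the arm played is $a_t$, and its state is $x_t=s_t^{a_t}$. Policies may be randomized and history-dependent. For $\gamma\in(0,1)$ and any distribution $\rho$ of $\mathbf s_0$, let

$$
V^\pi(\rho)=\mathbb E_\pi\sum_{t\ge0}\gamma^tr(x_t),\qquad d^\pi(x)=\mathbb E_\pi\sum_{t\ge0}\gamma^t\mathbf 1\{x_t=x\}.
$$

Thus $V^\pi\in[0,H]$ and $\sum_xd^\pi(x)=H$.

**Indices.** For $h:\mathcal X\to[0,1]$, the *index policy* $\pi_h$ plays the arm whose state has the largest $h$, breaking ties toward the lowest arm number. For one arm played alone, with path $X_0,X_1,\dots$, and a *charge* $u\in[0,1]$, define

$$
\tau^h_u=\min\{t\ge0:h(X_t)\le u\},\qquad \psi^h_u(x)=(1-\gamma)\,\mathbb E\Big[\sum_{t<\tau_u^h}\gamma^t(r(X_t)-u)\,\Big|\,X_0=x\Big].
$$

The best such profit over all stopping rules is the unique solution of

$$
\psi_u(x)=\big[(1-\gamma)(r(x)-u)+\gamma P_x\psi_u\big]^+.\tag{2}
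$$

The *Gittins index* is $g(x)=\min\{u:\psi_u(x)=0\}$. Put $F_u(x)=\mathbb E[\gamma^{\tau_u^g}\mid X_0=x]$. By Gittins (1979) and Whittle (1980), the policy $\pi^\star=\pi_g$ is optimal, and its value is

$$
V^\star(\mathbf s)=H\int_0^1\Big(1-\prod_iF_u(s^i)\Big)du.\tag{3}
$$

**Offline setting and the goal.** For each $x$ the learner holds $n_x\ge0$ draws of $(R,X')$, all independent given the counts. We condition on the counts and write $N=\max\{1,\sum_xn_x\}$. The learner does not know $\rho$, and seeks a policy $\widehat\pi$ with $V^\star(\rho)-V^{\widehat\pi}(\rho)\le\epsilon$.

### 2.1 Assumptions on the data

Our main upper bounds hold for arbitrary counts. We specialize them to two standard regimes.

**Assumption 2.1 (Uniform coverage).** Every $x$ has $n_x=n\ge1$ samples, as a generative model provides.

**Assumption 2.2 (Single-policy concentrability).** The $N$ sampled states are i.i.d. from a distribution $\mu$ on $\mathcal X$, and $d^{\pi^\star}(x)\le HC^\star\mu(x)$ for all $x$.

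## 3 A warm-up case study: one arm against a fixed charge

We first solve (2) pessimistically. For a $[0,1]$-valued function $f$, let $Y_f=(1-\gamma)R+\gamma f(X')$. Let $\bar y$ and $\widehat\sigma^2$ be its empirical mean and variance at $x$, both normalized by $n_x$. Define

$$
\ell_x(f)=\bar y-\min_{0<\lambda\le1/2}\Big\{\lambda\widehat\sigma^2+\frac{9\iota}{\lambda n_x}\Big\},\qquad (\widehat{\mathcal T}_uf)(x)=\big[\ell_x(f)-(1-\gamma)u\big]^+,\tag{4}
$$

with $\ell_x\equiv0$ if $n_x=0$. The penalty has the Bernstein order $\widehat\sigma\sqrt{\iota/n_x}+\iota/n_x$, and this form of it keeps the backup monotone.

> **Algorithm 1: Pessimistic Gittins Iteration (PGI)**
>
> 1. Given $\delta\in(0,1]$, set $\iota=\log(32SA^3N^2/\delta)$, $\eta=1/(AN)$, $\mathcal U=\{0,\eta,\dots,1\}$ and $T=\lceil H\log(2AN)\rceil$.
> 2. For $u\in\mathcal U$, let $\widehat\psi_u$ be the result of applying $\widehat{\mathcal T}_u$ to the zero function $T$ times.
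> 3. Set $\widehat g(x)=\max\{u\in\mathcal U:\widehat\psi_u(x)>0\}$, or $0$ if this set is empty.
> 4. Output $\widehat\pi=\pi_{\widehat g}$.

Since $\widehat\psi_u$ is nonincreasing in $u$, each index can be found by bisection. The total cost is $O(SH(N+SA)\iota^2)$ arithmetic operations.

**Theorem 3.1.** *For $u\in[0,1)$, let $u^+$ be the smallest point of $\mathcal U$ strictly above $u$. There is an event $\mathcal E$ of probability at least $1-\delta$ on which*

$$\psi_u^{\widehat g}(x)\ge\widehat\psi_{u^+}(x)\ge0\qquad\text{for all }x\text{ and all }u\in[0,1).$$

So against any fixed charge, each arm earns at least its pessimistic estimate. In the joint problem, an arm instead faces a random charge set by the estimated indices of the other arms.

## 4 Intrinsic offline bound for Markovian bandits

Define the local standard deviation

$$
\varsigma_t=\sigma_{x_t}(R)+\gamma H\int_0^1\sigma_{x_t}(F_u)\prod_{j\ne a_t}F_u(s_t^j)\,du.\tag{5}
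$$

The second term takes the one-step standard deviation of the integrand in (3) at each charge, and then integrates.

**Theorem 4.1 (Intrinsic bound).** *On $\mathcal E$, simultaneously for all $\rho$,*

$$
V^\star(\rho)-V^{\widehat\pi}(\rho)\le16\,\mathbb E_{\pi^\star}\sum_{t\ge0}\gamma^t\varsigma_t\sqrt{\frac{\iota}{n_{x_t}\vee1}}+101H^2\iota^2\sum_x\frac{d^{\pi^\star}(x)}{n_x\vee1},\tag{6}
$$

$$
V^\star(\rho)-V^{\widehat\pi}(\rho)\le16H\sqrt{\iota\sum_x\frac{d^{\pi^\star}(x)}{n_x\vee1}}.\tag{7}
$$

The only explicit dependence on $S$ and $A$ is through $\iota$, and (7) has no lower-order term. The next theorem gives matching worst-case lower bounds.

**Theorem 4.2 (Minimax lower bounds).** *Let $\gamma\ge3/4$, $S\ge4$, $A\ge2$ and $N\ge1$. For every learner, even one that knows $\rho$, there is an instance on which the expected suboptimality is at least*

1. $\frac1{720}\min\{H,\sqrt{SAH^3/N}\}$, *if the learner makes $N$ adaptive queries to a generative model;*
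2. $\frac1{720}\min\{H,\sqrt{SAH^3C^\star/N}\}$, *if its data satisfy Assumption 2.2 with any given $C^\star\ge3$.*

### 4.1 Optimality under uniform coverage

Substituting $\sum_xd^{\pi^\star}(x)=H$ in (7) gives the following.

**Proposition 4.3.** *Under Assumption 2.1, with probability at least $1-\delta$,*

$$\max_{\mathbf s}\big(V^\star(\mathbf s)-V^{\widehat\pi}(\mathbf s)\big)\le16\sqrt{H^3\iota/n}.$$

A bandit with $S^A$ joint states therefore has the sample complexity of a tabular MDP with $S$ states and $A$ actions.

### 4.2 Optimality with single-policy concentrability

**Proposition 4.4.** *Under Assumption 2.2, with probability at least $1-2\delta$,*

$$V^\star(\rho)-V^{\widehat\pi}(\rho)\le24\sqrt{SAH^3C^\star\iota/N}.$$

With $\delta=1/N$, both propositions hold in expectation up to constants. Together with the trivial bound $H$, they match Theorem 4.2 within a factor $O(\sqrt{\log(SAN)})$ at every sample size.

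### 4.3 Logged episodes

Suppose the data are $2K$ i.i.d. episodes of an unknown, possibly history-dependent policy. Each episode ends with probability $1-\gamma$ after every play. Let $d^\mu(x)$ be the expected number of plays of $x$ per episode.

**Proposition 4.5.** *If $d^{\pi^\star}\le C^\star d^\mu$, then PGI on the subsample described in Appendix F has, with probability at least $1-2\delta$, suboptimality*

$$\widetilde O\big(H\sqrt{SAC^\star/K}+H^2SAC^\star/K\big).$$

### 4.4 Problem-dependent consequences

**Deterministic states.** A state with deterministic reward and transition has $\varsigma_t=0$. If $\pi^\star$ plays only such states, (6) gives a $1/n$ rate under uniform coverage, however noisy the other states are.

**Fallback arms.** If another arm pays a constant $u_0$, the product in (5) vanishes for $u<u_0$. Only variation at charges above $u_0$ contributes to the integral.

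**Ordinary bandits.** For $S=1$ the integral vanishes. The leading term is then $H$ times the standard error of the best arm, up to $O(\sqrt\iota)$.

## 5 Towards assumption-free learning

The data may miss states that every good policy plays. For $\mathcal C\subseteq\mathcal X$, let $\tau_{\mathcal C}=\min\{t:x_t\notin\mathcal C\}$. As in the augmented MDP of Yin and Wang (2021), we give up the comparator's reward after it leaves the covered region.

**Theorem 5.1.** *On $\mathcal E$, simultaneously for all policies $\pi$, distributions $\rho$ and sets $\mathcal C$,*

$$
V^\pi(\rho)-V^{\widehat\pi}(\rho)\le\mathbb E_\pi\sum_{t\ge\tau_{\mathcal C}}\gamma^tr(x_t)+16H\sqrt{\iota\sum_{x\in\mathcal C}\frac{d^\pi(x)}{n_x\vee1}}.
$$

*The first term on the right is at most $H\,\mathbb E_\pi\gamma^{\tau_{\mathcal C}}\le H\sum_{x\notin\mathcal C}d^\pi(x)$.*

Take $\mathcal C$ to be the sampled states. Then PGI competes with the optimal value of the bandit in which every unsampled state is absorbing and pays nothing. That bandit generates the same data, so no larger value can be guaranteed.

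## 6 Sketch of the Analysis

The central step is a deterministic statement about index policies.

**Theorem 6.1 (Composition).** *Suppose $h:\mathcal X\to[0,1]$ satisfies $\psi^h_u(x)\ge0$ for all $x$ and $u$. Fix a joint state $\mathbf s$ and $\kappa\ge0$. Let $G_i:[0,1]\to[0,1]$ be nondecreasing right-continuous step functions such that*

$$\psi^h_u(s^i)\ge\int_u^1(1-G_i(v))\,dv-\kappa\qquad\text{for all }i,u.$$

*Then*

$$\frac{V^{\pi_h}(\mathbf s)}H\ge\int_0^1\Big(1-\prod_iG_i(u)\Big)du-A\kappa.$$

In words, Whittle's formula gives a lower bound when it is applied to convex minorants of the arms' profits. The profits themselves need not be convex, or even continuous.

We construct the minorants from *fictitious arms*, in which the true transitions are penalized separately at each charge. These arms do not depend on the samples, so they require concentration for only polynomially many vectors. Their Whittle formula satisfies the joint Bellman inequality up to the local penalties. At each charge, the product in that formula is a bounded discounted supermartingale. Its total variance is therefore at most one, whatever the number of arms.

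## 7 Discussion and Conclusion

Variance-based pessimism can be applied to each arm separately without losing minimax optimality. This determines, up to a logarithm, the sample complexity of Markovian bandits under a generative model and under single-policy concentrability.

We do not claim that (6) is optimal on every instance. The quantity $\varsigma_t$ can exceed the conditional standard deviation of $R+\gamma V^\star$, and we do not know whether indices computed arm by arm can attain the latter. The bound for logged episodes retains a lower-order term, and adaptively chosen counts are outside our upper bounds.

## References

- Agarwal, Kakade and Yang (2020). Model-based reinforcement learning with a generative model is minimax optimal. *COLT*.
- Azar, Munos and Kappen (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*.
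- Caro and Das Gupta (2022). Robust control of the multi-armed bandit problem. *Annals of Operations Research*.
- Gast, Gaujal and Khun (2022). Learning algorithms for Markovian bandits: Is posterior sampling more scalable than optimism? arXiv:2106.08771.
- Gittins (1979). Bandit processes and dynamic allocation indices. *JRSS B*.
- Guo, Huang and Zhang (2019). Settling the sample complexity of single-parameter revenue maximization. *STOC*.
- Jin, Yang and Wang (2021). Is pessimism provably efficient for offline RL? *ICML*.
- Kim and Lim (2016). Robust multiarmed bandit problems. *Management Science*.
- Li, Shi, Chen, Chi and Wei (2024). Settling the sample complexity of model-based offline reinforcement learning. *Annals of Statistics*.
- Li, Wei, Chi, Gu and Chen (2020). Breaking the sample size barrier in model-based reinforcement learning with a generative model. *NeurIPS*.
- Liu, Chen, Wang, Luo and Ratliff (2025). Improved regret and contextual linear extension for Pandora's box and prophet inequality. *NeurIPS*.
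- Lu, Shi, Chen, Wu and Wierman (2024). Overcoming the curse of dimensionality in reinforcement learning through approximate factorization. arXiv preprint.
- Maurer and Pontil (2009). Empirical Bernstein bounds and sample variance penalization. *COLT*.
- Namkoong and Duchi (2017). Variance-based regularization with convex objectives. *NeurIPS*.
- Rashidinejad, Zhu, Ma, Jiao and Russell (2021). Bridging offline reinforcement learning and imitation learning: A tale of pessimism. *NeurIPS*.
- Scully and Terenin (2025). The Gittins index: A design principle for decision-making under uncertainty. arXiv:2506.10872.
- Weber (1992). On the Gittins index for multiarmed bandits. *Annals of Applied Probability*.
- Whittle (1980). Multi-armed bandits and the Gittins index. *JRSS B*.
- Wu, Zurek, Wang and Xie (2026). Lyapunov-based sample complexity analysis for weakly-coupled MDPs. arXiv:2606.14095.
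- Yin and Wang (2021). Towards instance-optimal offline reinforcement learning with pessimism. *NeurIPS*.
- Zhang, Ji and Du (2021). Is reinforcement learning more difficult than bandits? *COLT*.

# Appendix

Write $\beta_x=\iota/(n_x\vee1)$. The parameters of PGI satisfy $\iota\ge3$, $\gamma^T\le\eta\le\beta_x$ and $T\le H\iota$. We often use the *comparison principle*: if $\mathcal T$ is a monotone contraction and $f\le\mathcal Tf$, then $f$ lies below the fixed point of $\mathcal T$.

## A Proof of the warm-up result (Theorem 3.1)

**Lemma A.1.** *The map $\ell_x$ is monotone and $\gamma$-Lipschitz in the sup norm. If $n_x\ge1$ and $f$ is independent of the samples at $x$, then with probability at least $1-4e^{-\iota}$,*

$$
\mathbb E_xY_f-8\sqrt{\beta_x}\,\sigma_x(Y_f)-31\beta_x\le\ell_x(f)\le\mathbb E_xY_f-5\beta_x.\tag{8}
$$

*Proof.* As a function of the observed values $y_j\in[0,1]$, the quantity $\bar y-\lambda\widehat\sigma^2$ has partial derivatives $(1-2\lambda(y_j-\bar y))/n_x$. These are nonnegative and sum to one. Maximizing over $\lambda$ preserves monotonicity and the Lipschitz constant, which proves the first claim.

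The minimum in (4) is attained at $\lambda=\min\{1/2,\,3\sqrt{\beta_x}/\widehat\sigma\}$. Its value lies between $3\widehat\sigma\sqrt{\beta_x}+9\beta_x$ and twice that. Combining these bounds with Lemma G.1 gives (8). ∎

Thus $\widehat{\mathcal T}_u$ is a monotone $\gamma$-contraction on $[0,1]^{\mathcal X}$. Call its fixed point $\psi_u^\infty$. The iterates from zero increase, so

$$\widehat\psi_u\le\widehat{\mathcal T}_u\widehat\psi_u,\qquad\|\widehat\psi_u-\psi_u^\infty\|_\infty\le\eta.$$

**Leaving one state out.** For $z\in[0,1]$, let $f^{x,u,z}$ be the fixed point of the map that sets coordinate $x$ to $z$ and applies $\widehat{\mathcal T}_u$ elsewhere. It is independent of the samples at $x$, and it equals $\psi^\infty_u$ when $z=\psi_u^\infty(x)$. It is also $1$-Lipschitz in $z$, since the distance $D$ between two such fixed points obeys $D\le\max\{|z-z'|,\gamma D\}$.

**The event $\mathcal E$.** Appendix C defines functions $\psi_u^-$ that depend only on the true model and the counts. Let $\mathcal E$ be the event that (8) holds at every sampled $x$ for all $f^{x,u,z}$ and all $\psi_u^-$ with $u,z\in\mathcal U$. There are at most $8A^2N^2$ such functions per state, so $\mathbb P(\mathcal E)\ge1-\delta$.

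*Proof of Theorem 3.1.* Fix $v\in\mathcal U$ and a state $x$ with $\widehat\psi_v(x)>0$, which forces $n_x\ge1$. Some $f^{x,v,z}$ with $z\in\mathcal U$ is within $2\eta$ of $\widehat\psi_v$. On $\mathcal E$, therefore,

$$\ell_x(\widehat\psi_v)\le\mathbb E_xY_{\widehat\psi_v}+4\eta-5\beta_x\le\mathbb E_xY_{\widehat\psi_v}.$$

It follows that

$$\widehat\psi_v(x)\le(1-\gamma)(r(x)-v)+\gamma P_x\widehat\psi_v.$$

Iterate this inequality until the arm reaches a zero of $\widehat\psi_v$. It shows that playing while $\widehat\psi_v>0$ earns at least $\widehat\psi_v$ at charge $v$.

For $v=u^+$ we have $\{\widehat\psi_v>0\}=\{\widehat g>u\}$. Lowering the charge from $v$ to $u$ only increases the profit of this stopping rule. ∎

## B Proof of the composition theorem (Theorem 6.1)

**Step 1: the value of an index policy.** Draw the paths $(X_t^i)_{t\ge0}$ of all arms independently in advance. Let $\tau_i(u)$ be the first time that $h(X^i_t)\le u$, and $\tau_i(u-)$ the first time that $h(X^i_t)<u$. Then $Q_i(u)=\mathbb E\gamma^{\tau_i(u)}$ is a distribution function on $[0,1]$ whose atoms lie in the finite range of $h$. Sums over $v$ below run over this range.

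The times $\tau_i(v)\le t<\tau_i(v-)$ form *block* $(i,v)$. They are the times at which the running minimum of $h$ on arm $i$ equals $v$. Define

$$
q_i(v)=Q_i(v)-Q_i(v-),\qquad \zeta_i(v)=(1-\gamma)\,\mathbb E\sum_{t\in\text{block }(i,v)}\gamma^t(r(X_t^i)-v).
$$

The block's expected discounted reward, multiplied by $1-\gamma$, is $vq_i(v)+\zeta_i(v)$.

For $v>0$, the strong Markov property gives

$$\zeta_i(v)=\mathbb E\Big[\gamma^{\tau_i(v)}\lim_{u\uparrow v}\psi^h_u\big(X^i_{\tau_i(v)}\big)\Big]\ge0.$$

Also $\zeta_i(0)\ge0$, because rewards are nonnegative. Summing the blocks above $u$ gives

$$
\psi_u^h(s^i)=\int_u^1(1-Q_i)+\sum_{v>u}\zeta_i(v).\tag{9}
$$

The policy $\pi_h$ plays whole blocks, in decreasing order of $v$ and then increasing order of $i$. Indeed, during block $(i,v)$ arm $i$ has index at least $v$, earlier arms have index below $v$, and later arms have index at most $v$. The other arms thus delay this block by $\sum_{j<i}\tau_j(v-)+\sum_{j>i}\tau_j(v)$ steps. By independence, its reward is multiplied by

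$$w_i(v)=\prod_{j<i}Q_j(v-)\prod_{j>i}Q_j(v).$$

The sum $\sum_iw_i(v)q_i(v)$ telescopes to the jump of $\prod_iQ_i$ at $v$. Hence

$$
\frac{V^{\pi_h}(\mathbf s)}H=\int_0^1\Big(1-\prod_iQ_i\Big)+\sum_{i,v}w_i(v)\zeta_i(v).\tag{10}
$$

**Step 2: an intermediate function.** Let

$$D_i(u)=\int_u^1(Q_i-G_i),\qquad M_i(u)=\max_{u'\in[u,1]}D_i(u').$$

By (9) and the hypothesis, $D_i(u)\le\kappa+\sum_{v>u}\zeta_i(v)$. The right side is nonincreasing in $u$, so it also bounds $M_i(u)$.

The function $M_i$ is piecewise linear and nonincreasing, with $M_i(1)=0$. On $[0,1)$ put $L_i=Q_i+M_i'$, using right derivatives. Then $L_i\le Q_i$ and

$$
\int_u^1(Q_i-L_i)=M_i(u)\le\kappa+\sum_{v>u}\zeta_i(v),\qquad\int_u^1(G_i-L_i)=M_i(u)-D_i(u)\ge0.\tag{11}
$$

If $L_i(u)<Q_i(u)$, then $M_i$ strictly decreases on some interval $[u,u+\varepsilon)$. It equals $D_i$ there, so $L_i(u)=G_i(u)$. In particular, $L_i$ takes values in $[0,1]$.

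We claim that $L_i$ is nondecreasing. Suppose instead that $u<u'$ and $L_i(u)>L_i(u')$. Then $Q_i(u')\ge Q_i(u)>L_i(u')$, so $L_i(u')=G_i(u')$ and $M_i(u')=D_i(u')$. On $[u,u']$ we now have

$$Q_i\ge Q_i(u)>G_i(u')\ge G_i.$$

Thus $D_i$ decreases on this interval and equals $M_i$ throughout it. This gives $L_i(u)=G_i(u)\le G_i(u')=L_i(u')$, a contradiction.

**Step 3: replacing the factors one at a time.** Any nondecreasing right-continuous step function $w:[0,1)\to[0,1]$ can be written as $\sum_kc_k\mathbf 1_{[u_k,1)}$, with $c_k\ge0$ and $\sum_kc_k\le1$. With the convention $w(0-)=0$, (11) therefore implies

$$\int_0^1w\,(Q_i-L_i)\le\kappa+\sum_vw(v-)\zeta_i(v),\qquad\int_0^1w\,(G_i-L_i)\ge0.$$

Apply the first inequality with $w=\prod_{j<i}L_j\prod_{j>i}Q_j$, for which $w(v-)\le w_i(v)$. Apply the second with $w=\prod_{j<i}L_j\prod_{j>i}G_j$. Summing each over $i$ gives

$$\int_0^1\Big(\prod_iQ_i-\prod_iL_i\Big)\le A\kappa+\sum_{i,v}w_i(v)\zeta_i(v),\qquad\int_0^1\prod_iL_i\le\int_0^1\prod_iG_i.$$

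Substituting both into (10) proves the theorem. ∎

## C Proof of the assumption-free bound (Theorem 5.1)

### C.1 Fictitious arms

Suppose each state $x$ has a cost $c(x)\ge0$ and a monotone, $1$-Lipschitz backup $\mathcal B_x$, which maps $[0,1]$-valued functions on its arm to $[0,1]$. For an index $h$, let $F_u^h$ be the unique solution of

$$F_u^h(x)=\begin{cases}1,&h(x)\le u,\\ \gamma\mathcal B_xF_u^h,&h(x)>u.\end{cases}$$

By comparison, $F_u^h(x)$ is a nondecreasing right-continuous step function of $u$. It is nonincreasing in $h$ and nondecreasing in $\mathcal B$.

**Lemma C.1.** *There is an index $h$ such that, for all $x$ and $u$,*

$$
\int_0^1\big(F_v^h(x)-\gamma\mathcal B_xF^h_v\big)dv\le c(x),\tag{12}
$$

$$
\int_u^1(1-F_v^h(x))\,dv=\Big[\int_u^1(1-\gamma\mathcal B_xF_v^h)\,dv-c(x)\Big]^+.\tag{13}
$$

*The integrand in (12) is nonnegative. The index can be chosen so that $F^h$ is nondecreasing in $(\mathcal B,c)$.*

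*Proof.* Define

$$\Theta(h)(x)=\min\Big\{u\in[0,1]:\int_u^1(1-\gamma\mathcal B_xF_v^h)\,dv\le c(x)\Big\}.$$

This map is monotone in $h$ and nonincreasing in $(\mathcal B,c)$. By Tarski's theorem it has a greatest fixed point $h$ in $[0,1]^{\mathcal X}$, and this fixed point is nonincreasing in $(\mathcal B,c)$. That gives the last claim.

At the fixed point, $\int_{h(x)}^1(1-\gamma\mathcal B_xF^h_v)\,dv\le c(x)$, with equality if $h(x)>0$. Splitting the integrals at $h(x)$ gives (12) and (13). ∎

**The true arms.** Take $\mathcal B_x=P_x$ and $c(x)=(1-\gamma)(1-r(x))$. Then (13) says that $\int_u^1(1-F^h_v)\,dv$ solves (2). It vanishes at $x$ exactly when $u\ge h(x)$. Hence $h=g$ and $F^h=F$.

**The fictitious arms.** Take

$$\mathcal B_x^-f=\max\big\{P_x(\omega f):\ \omega\ge0,\ P_x\omega=1,\ \sigma_x(\omega)\le8\sqrt{\beta_x}\big\},$$

$$c^-(x)=(1-\gamma)\big(1-r(x)+8\sqrt{\beta_x}\,\sigma_x(R)\big)+47\beta_x.$$

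This backup is a maximum of averages, so it is monotone and $1$-Lipschitz. It satisfies $\mathcal B^-_x\ge P_x$ and

$$
8\sqrt{\beta_x}\,\sigma_x(f)-16\beta_x\le\mathcal B_x^-f-P_xf\le8\sqrt{\beta_x}\,\sigma_x(f).\tag{14}
$$

The upper bound is Cauchy–Schwarz. For the lower bound, write $\sigma=\sigma_x(f)$ and use the tilt $\omega=1+\lambda(f-P_xf)$ with $\lambda=\min\{1,8\sqrt{\beta_x}/\sigma\}$. It gains

$$\lambda\sigma^2=\min\{\sigma^2,8\sqrt{\beta_x}\,\sigma\}\ge8\sqrt{\beta_x}\,\sigma-16\beta_x.$$

Let $F^-\ge F$ be the family that Lemma C.1 gives for $(\mathcal B^-,c^-)$. Set

$$\psi_u^-=\int_u^1(1-F_v^-)\,dv,\qquad\Phi_u^-(\mathbf s)=\prod_iF_u^-(s^i),\qquad J^-=\int_0^1\Phi_u^-\,du.$$

**Lemma C.2.** *On $\mathcal E$, every $\mathbf s$ satisfies $V^{\widehat\pi}(\mathbf s)\ge H\big(1-J^-(\mathbf s)-2/N\big)$.*

*Proof.* Let $u\in\mathcal U$ and $n_x\ge1$. Minkowski's inequality gives

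$$\sigma_x(Y_{\psi_u^-})\le(1-\gamma)\sigma_x(R)+\gamma\int_u^1\sigma_x(F_v^-)\,dv.$$

Combining this with the lower bounds in (8) and (14),

$$\ell_x(\psi_u^-)-(1-\gamma)u\ge\int_u^1(1-\gamma\mathcal B_x^-F_v^-)\,dv-c^-(x).$$

By (13), $(\widehat{\mathcal T}_u\psi_u^-)(x)\ge\psi_u^-(x)$. The same holds when $n_x=0$, because then $c^-(x)>1$ and $\psi_u^-(x)=0$. Comparison yields $\widehat\psi_u\ge\psi_u^\infty-\eta\ge\psi_u^--\eta$.

The function $\psi_u^-$ is $1$-Lipschitz in $u$. Theorem 3.1 therefore gives $\psi_u^{\widehat g}\ge\max\{0,\psi_u^--2\eta\}$ for all $u<1$, and both sides vanish at $u=1$. Apply Theorem 6.1 with $G_i(u)=F_u^-(s^i)$ and $\kappa=2\eta$. ∎

### C.2 Total variance

Let $\mathbb E_t$ and $\mathrm{Var}_t$ condition on the history up to and including $a_t$. Define $\varsigma_t^-$ by (5) with $F^-$ in place of $F$. Only the played arm moves, so

$$\varsigma_t^-=\sigma_{x_t}(R)+\gamma H\int_0^1\sqrt{\mathrm{Var}_t\,\Phi_u^-(\mathbf s_{t+1})}\,du.$$

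**Lemma C.3.** *Under every policy, $\big(\mathbb E\sum_t\gamma^t(\varsigma_t^-)^2\big)^{1/2}\le3H/2$.*

*Proof.* Fix $u$ and write $Z_t=\Phi_u^-(\mathbf s_t)$. Since $F_u^-(x)\ge\gamma P_xF_u^-$ for every $x$, we have $Z_t\ge\gamma\mathbb E_tZ_{t+1}$.

The function $\phi(z)=2z-z^2$ is increasing and concave on $[0,1]$, with $\phi(0)=0$. Therefore

$$\gamma\mathbb E_t\phi(Z_{t+1})+\gamma\mathrm{Var}_tZ_{t+1}=\gamma\phi(\mathbb E_tZ_{t+1})\le\phi(\gamma\mathbb E_tZ_{t+1})\le\phi(Z_t).$$

Telescoping gives $\mathbb E\sum_t\gamma^{t+1}\mathrm{Var}_tZ_{t+1}\le1$. By Jensen's inequality in $u$, the integral term of $\varsigma_t^-$ contributes at most $H$ to the norm in the lemma. The reward term contributes at most $\sqrt H/2$. ∎

### C.3 Finishing the proof

Let $x=x_t$ and $w_u=\prod_{j\ne a_t}F_u^-(s_t^j)\in[0,1]$. Then

$$J^-(\mathbf s_t)-\gamma\mathbb E_tJ^-(\mathbf s_{t+1})=\int_0^1w_u\big(F_u^-(x)-\gamma\mathcal B_x^-F_u^-\big)du+\gamma\int_0^1w_u(\mathcal B_x^--P_x)F_u^-\,du.$$

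Bound the first integral by (12) and the second by (14). With $b_t=8\sqrt{\beta_{x_t}}\,\varsigma_t^-+47H\beta_{x_t}$, this gives, under every policy,

$$
HJ^-(\mathbf s_t)\le1-r(x_t)+b_t+\gamma H\,\mathbb E_tJ^-(\mathbf s_{t+1}).\tag{15}
$$

Put

$$W=\mathbb E_\pi\sum_{t<\tau_{\mathcal C}}\gamma^tr(x_t),\qquad\chi=\mathbb E_\pi\sum_{t<\tau_{\mathcal C}}\gamma^t\beta_{x_t}.$$

Iterating (15) until $\tau_{\mathcal C}$ and using $J^-\le1$ gives

$$H\,\mathbb EJ^-(\mathbf s_0)\le H-W+\mathbb E_\pi\sum_{t<\tau_{\mathcal C}}\gamma^tb_t.$$

Lemma C.2, Cauchy–Schwarz and Lemma C.3 now yield

$$W-V^{\widehat\pi}(\rho)\le12H\sqrt\chi+47H\chi+2H/N.$$

The left side is also at most $W\le N\chi/\iota$. We may therefore replace the last term by $\min\{2H/N,N\chi/\iota\}\le H\sqrt\chi$.

If $\sqrt\chi\le1/16$, the total is at most $16H\sqrt\chi$. Otherwise that bound exceeds $H$ and holds trivially. Finally, $\chi\le\sum_{x\in\mathcal C}d^\pi(x)\beta_x$, and $V^\pi(\rho)-W$ is the first term in the theorem. ∎

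## D Proof of the intrinsic bound (Theorem 4.1)

Inequality (7) is Theorem 5.1 with $\mathcal C=\mathcal X$ and $\pi=\pi^\star$.

For (6), take all expectations under $\pi^\star$ and set

$$I=\mathbb E\sum_t\gamma^t\varsigma_t\sqrt{\beta_{x_t}},\qquad B=\mathbb E\sum_t\gamma^tb_t,\qquad\chi=\mathbb E\sum_t\gamma^t\beta_{x_t}\ge\frac{H\iota}N.$$

Let $\Phi_u(\mathbf s)=\prod_iF_u(s^i)$ and $\Delta=\int_0^1(\Phi_u^--\Phi_u)\,du\in[0,1]$. By (3), $H\Delta=V^\star-H(1-J^-)$. Combining (15) with the Bellman equation for $V^\star$ gives

$$H\Delta(\mathbf s_t)\le b_t+\gamma H\,\mathbb E_t\Delta(\mathbf s_{t+1}).$$

Hence $\gamma^t\mathbb E\Delta(\mathbf s_t)\le\min\{B/H,\gamma^t\}$ for every $t$. Splitting the sum at $T$,

$$\sum_{t\ge0}\gamma^t\mathbb E\Delta(\mathbf s_t)\le TB/H+H\eta\le\iota B+\chi.$$

A $[0,1]$-valued variable has variance at most its mean. Apply this to $\Phi_u^--\Phi_u$. The triangle inequality for standard deviations and Jensen's inequality then give

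$$\varsigma_t^-\le\varsigma_t+\gamma H\sqrt{\mathbb E_t\Delta(\mathbf s_{t+1})}.$$

By Cauchy–Schwarz we obtain the self-bounding inequality

$$B\le8I+47H\chi+8H\sqrt{\chi(\iota B+\chi)}\le8I+55H\chi+\tfrac12B+32H^2\iota\chi.$$

Solving for $B$ and applying Lemma C.2,

$$V^\star(\rho)-V^{\widehat\pi}(\rho)\le B+2H/N\le16I+111H\chi+64H^2\iota\chi\le16I+101H^2\iota\chi.\qquad∎$$

## E Proof of the lower bounds (Theorem 4.2)

**Construction.** Every arm has three absorbing states, with deterministic rewards $0$, $\frac12$ and $1$, and $S-3$ *test states*. There are $k=A(S-3)\ge SA/4$ test states in all.

Fix $\alpha\in(0,1/5]$ and signs $\theta\in\{\pm1\}^k$. A test state $x$ pays $0$. It moves to its arm's reward-$1$ state with probability

$$p_{\theta_x}=(1+\theta_x\alpha)(1-\gamma)/\gamma,$$

and otherwise stays where it is. Let $\mathbf s_x$ be the joint state with that arm at $x$, the cyclically next arm at reward $\frac12$, and all others at reward $0$. Let $\rho$ be uniform on these joint states.

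**The cost of not knowing a sign.** Solving the Bellman equation gives

$$V^\star(\mathbf s_x)=H\max\Big\{\frac12,\ \frac{1+\theta_x\alpha}{2+\theta_x\alpha}\Big\}.$$

If $\theta_x=-1$, playing the test arm at $\mathbf s_x$ has Bellman gap $\alpha/2$. If $\theta_x=1$, playing any other arm has gap at least $\alpha/6$.

Fix a policy and its internal randomness. Until the test arm leaves $x$, all observations are deterministic, so the policy follows the same action sequence under both signs. Each action has gap at least $\alpha/6$ under one of the signs. Under either sign, the system is still at $\mathbf s_x$ at time $t$ with probability at least $(1-p_{+1})^t$.

Suboptimality is the expected discounted sum of gaps. The two suboptimalities from $\mathbf s_x$ therefore sum to at least

$$\frac\alpha6\sum_{t\ge0}\big(\gamma(1-p_{+1})\big)^t=\frac{\alpha H}{6(2+\alpha)}\ge\frac{\alpha H}{18}.$$

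**Testing.** Suppose that under every $\theta$ the expected number of samples at test states is at most $km$. By $\mathrm{KL}(p\|q)\le(p-q)^2/(q(1-q))$, flipping $\theta_x$ costs at most $12\alpha^2/H$ in divergence per sample at $x$.

By the chain rule, which allows adaptive queries, the divergence between the two data laws averages to at most $12\alpha^2m/H$ over uniform $x$ and $\theta$. Take $\alpha=\frac15\min\{1,\sqrt{H/m}\}$. Pinsker's and Jensen's inequalities then bound the average total variation by $\frac12$.

Pairing each $\theta$ with its flip at $x$ shows that the Bayes risk is at least

$$\frac12\cdot\frac{\alpha H}{18}\cdot\frac12=\frac1{360}\min\big\{H,\sqrt{H^3/m}\big\}.$$

Part 1 follows with $m=N/k$.

For part 2, let $\mu$ put mass $1/(C^\star k)$ on each test state and $1/(C^\star A)$ on each state with reward $\frac12$ or $1$. Put the remaining mass $1-3/C^\star$ on the absorbing reward-$0$ states. On these three kinds of state, $d^{\pi^\star}/H$ is at most $1/k$, $1/A$ and $0$ respectively. So Assumption 2.2 holds for every $\theta$, and we may take $m=N/(C^\star k)$. ∎

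## F Remaining derivations for Section 4

**Proof of Proposition 4.4.** Let $\mathcal C=\{x:N\mu(x)\ge8\iota\}$. By the multiplicative Chernoff bound, with probability at least $1-\delta$ every $x\in\mathcal C$ has $n_x\ge N\mu(x)/2$.

Put $z=SAHC^\star\iota/N$. Theorem 5.1 bounds the suboptimality by

$$H\min\{1,\ 8z+16\sqrt{2z}\}\le24H\sqrt z.\qquad∎$$

**Proof of Proposition 4.5.** We use the two-fold subsampling of Li et al. (2024). Let $\iota'=\log(8SAHK/\delta)$ and $b=\lceil H\iota'\rceil$. Keep the first $b$ plays of each episode, and split the episodes into two equal halves.

The counts $n_x^{(1)},n_x^{(2)}$ in the two halves have a common mean $m_x\ge Kd^\mu(x)-1$ and variance at most $bm_x$. By Bernstein's inequality, with probability at least $1-\delta$,

$$|n_x^{(j)}-m_x|\le m_x/2+2b\iota'\qquad\text{for all }x,j.$$

Set $n_x=\max\{0,\lfloor n_x^{(1)}/3-3b\iota'\rfloor\}$. On this event,

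$$Kd^\mu(x)/6-4b\iota'\le n_x\le n_x^{(2)}.$$

Give PGI the first $n_x$ plays of $x$ in the second half, and output any policy if there are too few.

The second half can be generated by reading, at each state, from an i.i.d. list of outcomes drawn in advance. The numbers $n_x$ are independent of these lists. Theorem 5.1 therefore applies to the list prefixes of lengths $n_x$, and these equal the input of PGI on the event above.

Take $\mathcal C=\{x:Kd^\mu(x)\ge48b\iota'\}$, on which $n_x\ge Kd^\mu(x)/12$. The suboptimality is at most

$$48HSAC^\star b\iota'/K+16H\sqrt{12SAC^\star\iota/K}.\qquad∎$$

## G Assisting lemma

**Lemma G.1.** *Take $n\ge1$ i.i.d. variables in $[0,1]$, with mean $m$ and standard deviation $\sigma$. Let $\iota\ge1$ and $\beta=\iota/n$. With probability at least $1-4e^{-\iota}$,*

$$|\bar y-m|\le\sigma\sqrt{2\beta}+\beta,\qquad|\widehat\sigma-\sigma|\le2\sqrt\beta.$$

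*Proof.* The first bound is Bernstein's inequality, and it fails with probability at most $2e^{-\iota}$. The second is trivial for $n=1$.

For $n\ge2$, Theorem 10 of Maurer and Pontil (2009) states that

$$\big|\widehat\sigma\sqrt{n/(n-1)}-\sigma\big|\le\sqrt{2\iota/(n-1)}$$

with probability at least $1-2e^{-\iota}$. Multiply by $\sqrt{1-1/n}$ and use $\sigma\big(1-\sqrt{1-1/n}\big)\le1/(2n)$. ∎
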